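# Learning in the Pool: Minimax Regret for Pricing with Unit-Demand Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unit-demand pool model of Cui, Jia and Lavastida (2023), $n$ customers with unknown valuations check a posted price at Poisson rate $\lambda$, and each leaves after one purchase. For $k$ prices, those authors obtain $\tilde O(k^{2/3}n^{2/3})$ regret against the best non-adaptive policy. We give a policy with regret $\tilde O(\min\{e^{\lambda/2}\sqrt{kn},\,n^{2/3}\})$ against the best **adaptive** policy, where the hidden factors depend only on $\ln n$. We also prove lower bounds. They show that the minimax regret is $\tilde\Theta(\min\{\sqrt{kn},n^{2/3}\})$ for every fixed $\lambda$, that the factor $e^{\lambda/2}$ is necessary, and that the worst case over $\lambda$ is $\tilde\Theta(n^{2/3})$ for every $k\ge4$. Our main tool is an index rule that summarizes all future demand in one number, the shadow price of time.

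## 1. Introduction

A seller who faces a **stream** of fresh customers can recover from a poor price, since tomorrow's demand is unaffected. A seller who faces a fixed **pool** cannot. An early discount removes customers who would have paid more, and the seller never learns who they were.

Cui et al. (2023) formalized the second situation as the *unit-demand pool model* (UDPM). Their learn-then-earn policy has regret $\tilde O(k^{2/3}n^{2/3})$, which to our knowledge is still the best bound. They suggested that the pool should be harder than the stream, where the regret is $\tilde O(\sqrt{kn})$. They also asked whether their bound can be improved, whether lower bounds can be proved, and what can be said about adaptive benchmarks. We answer these three questions.

### 1.1. The Index Rule: An Informal Description

Suppose that $N(p)$ customers value the product at $p$ or more, and that $S$ units have been sold. At least $N(p)-S$ of these customers remain, with equality if no price below $p$ has been posted. If time costs $c$ per unit, the next sale at price $p$ is therefore worth at least
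$$p-\frac{c}{N(p)-S}.$$
Our policy maximizes an optimistic estimate of this index. Distant prices matter only through the right value of $c$, and an error in $c$ causes only a **second-order** loss. Little early exploration is therefore needed.

### 1.2. Our Contributions

| Result | Regime | Benchmark | Regret |
|---|---|---|---|
| Cui et al. (2023) | all $\lambda,k$ | non-adaptive | $\tilde O(k^{2/3}n^{2/3})$ |
| Theorems 1 and 2 | fixed $\lambda$, all $k\ge2$ | either | $\tilde\Theta(\min\{\sqrt{kn},n^{2/3}\})$ |
| Theorems 1 and 3 | worst $\lambda$, all $k\ge4$ | either | $\tilde\Theta(n^{2/3})$ |
| Theorems 1 and 3 | fixed $k\ge4$, $\lambda_0\le\lambda\le\frac13\ln n$ | either | $\tilde\Theta(e^{\lambda/2}\sqrt n)$ |

*Table 1. Worst-case regret over valuations and price sets with highest price 1. Here $\lambda_0$ is an absolute constant.*

**1. Known Valuations: A Small Adaptivity Gap.** Adaptivity is worth at most $\tilde O(\sqrt{(1+\lambda)n})$, even to a seller who sees which customers remain (Corollary 1). Cui et al. bounded this gap by a multiplicative factor $k$.

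**2. Unknown Valuations: Improved Regret.** Theorem 1 has two parts.

- **(a) Square-Root Regret.** One short exploration phase followed by the index rule has regret $\tilde O(e^{\lambda/2}\sqrt{kn})$.
- **(b) Regret Free of $k$ and $\lambda$.** A multilevel estimator of $c$ gives regret $\tilde O(n^{2/3})$, even for a continuum of prices. Discretizing the earlier bound gives only $\tilde O(n^{4/5})$ there.

**3. Lower Bounds.** For fixed $\lambda$, the pool has the same minimax rate as the stream, up to logarithms (Theorem 2). The models separate as $\lambda$ grows. With four prices and $\lambda=\frac13\ln n$, the pool forces regret $\Omega(n^{2/3})$ (Theorem 3), whereas the stream allows $\tilde O(\sqrt n)$.

### 1.3. Related Work

**1.3.1. Learning in the Stream Model.** Kleinberg and Leighton (2003) established the $n^{2/3}$ rate for unrestricted valuations. Cesa-Bianchi et al. (2019) proved a $\sqrt{kn}$ lower bound for $k$ valuations. Theorem 2 adapts their idea of hiding a bump in the demand curve. We need about $\sqrt k$ bumps, since a good pool policy uses many prices. Optimistic indices are standard (Auer et al. 2002), as is learning a dual variable under a resource constraint (Badanidiyuru et al. 2013, Chen and Gallego 2018).

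**1.3.2. Pricing with Saturation.** The UDPM, its revenue formula and the optimality of markdowns among non-adaptive policies are due to Cui et al. (2023). Sales dynamics of the form $N(p)-S$ are classical in deterministic control (Kalish 1983). Agrawal et al. (2021) obtain $\tilde O(n^{2/3})$ regret in a Bass model with market size $n$. Their demand has two parameters and an observed state, while ours is nonparametric with a hidden state.

**1.3.3. Estimation.** Our estimator of $c$ combines multilevel Monte Carlo (Giles 2008) with a simple form of local monotonicity reconstruction (Saks and Seshadhri 2010).

## 2. Formulation

The prices are $p_1>\dots>p_k>0$. There are $n_j$ *type-$j$* customers with valuation $p_j$, and $n=\sum_jn_j$. Customers interact with the seller at the times of independent Poisson processes. Each buys at her first interaction at which the price is at most her valuation, and then leaves. The original model has rate $\lambda$ and horizon $[0,1]$. We rescale so that **the rate is 1, the horizon is $[0,\lambda]$, and $p_1=1$**. The upper-bound arguments use only $p_1\le1$.

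A policy is a predictable price process $X_t=p_{J_t}$. A *detail-free* policy knows $n$, $\lambda$ and the prices, observes sale times, and may randomize. We use the following notation.

- $N_j=n_1+\dots+n_j$, and $g_j=p_j-p_{j+1}$ with $p_{k+1}=0$.
- $R_t$, $S_t$ and $T_j(t)$ are the revenue, the sales and the time spent at $p_j$ up to time $t$. We write $T_j=T_j(\lambda)$.
- $Y_j(t)$ counts the remaining customers with valuation at least $p_j$.

Sales have intensity $Y_{J_t}(t-)$. Since each sale lowers $Y_j$ by at most one,
$$Y_j(t)+S_t\ \text{ is non-decreasing and starts at }N_j.\tag{1}$$

**Definition 1 (Regret).** Let $\mathrm{OPT}$ be the supremum of $\mathbb E R_\lambda$ over policies that know the valuations and observe which customers remain. Let $\mathrm{OPT}_{\rm NA}$ be the supremum over deterministic price paths. The *regret* is $\mathrm{OPT}-\mathbb ER_\lambda$.

We write $L=\ln n$ and assume that $n$ exceeds an absolute constant. The symbols $\lesssim$, $\asymp$, $O$ and $C$ refer to absolute constants unless stated otherwise. Put $\mathrm{rad}(x)=C_0\sqrt{L(x+L)}$ for a large constant $C_0$. Omitted proofs are in the appendices.

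**Lemma 1 (Concentration).** *Let $A_t$ count the sales up to time $t$ with predictable weights in $[0,1]$, which may depend on the buyer. Let $\tilde A_t$ be its compensator. With probability at least $1-n^{-20}$, we have $|A_t-\tilde A_t|\le\mathrm{rad}(A_t)$ for all $t$.*

## 3. Detail-Dependent Policy

### 3.1. A Dual Bound on the Optimum

For $N\in\mathbb R_+^k$, $c>0$ and $s,w\ge0$, define
$$h_N(s)=\max_{j:N_j>s}\Big(p_j-\frac c{N_j-s}\Big)^+,\qquad m_N(w)=\max_{j:p_j>w}\Big(N_j-\frac c{p_j-w}\Big)^+,$$
where an empty maximum is zero. If $m_N(w)>0$, let $p_N(w)$ be the highest maximizing price and put $y_N(w)=c/(p_N(w)-w)$. Otherwise put $y_N(w)=0$.

**Definition 2 (Surplus, Selling Time and Dual Value).**
$$H_N(c)=\int_0^1m_N(w)\,dw,\qquad\Lambda_N(c)=\frac1c\int_0^1y_N(w)\,dw,\qquad\Phi(N,x)=\inf_{c>0}\{cx+H_N(c)\}.$$

Informally, $\Lambda_N(c)$ is the time the index rule takes to drive its index to zero. The conditions $h_N(s)>w$ and $m_N(w)>s$ both say that $(p_j-w)^+(N_j-s)^+>c$ for some $j$. Also $m_{(N-S)^+}=(m_N-S)^+$ for a scalar $S\ge0$. Hence
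$$\int_0^Sh_N(s)\,ds=H_N(c)-H_{(N-S)^+}(c).\tag{2}$$
For $N\in[0,n]^k$ we have $H_N(n)=0$, so the infimum may be restricted to $c\le n$. Thus $\Phi$ is non-decreasing in $N$, and
$$\Phi(N,x)\le n\min\{1,x\},\qquad|\Phi(N,x)-\Phi(\hat N,\hat x)|\le\|N-\hat N\|_\infty+n|x-\hat x|.\tag{3}$$

**Proposition 1 (Dual Bound).** *If a deterministic price path of length $\theta$ has expected revenue $\bar R$ and expected sales $\bar S$, then $\bar R\le c\theta+\int_0^{\bar S}h_N(s)\,ds$ for every $c>0$. In particular, $\mathrm{OPT}_{\rm NA}\le\Phi(N,\lambda)$.*

*Proof.* Let the path spend time $T_j$ at $p_j$. A type-$i$ customer pays at least $p_s$ only if she interacts while the price is in $[p_s,p_i]$. So
$$\bar R\le f(T):=\sum_{i\le s}n_ig_s\big(1-e^{-(T_i+\dots+T_s)}\big),\tag{4}$$
with equality for a markdown path. Sorting the path leaves $\bar S$ unchanged, so assume that it is a markdown. While $p_j$ is posted, the expected sales $s$ then obey $\dot s=N_j-s$. Therefore $p_j\dot s\le c+h_N(s)\dot s$, and we integrate. ∎

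### 3.2. The Adaptivity Gap

Given any policy, replay its realized price path on $[0,\theta]$ to an independent copy of the initial pool. Let $\bar R_\theta$ and $\bar S_\theta$ be the expected revenue and sales of the replay, given the path.

**Proposition 2 (Tracking).** *If $\lambda\le n$, then for any policy, with probability at least $1-n^{-15}$,*
$$|R_\theta-\bar R_\theta|+|S_\theta-\bar S_\theta|\lesssim L\sqrt{(1+\lambda)n}\quad\text{for all }\theta\le\lambda.$$

For large $\lambda$, consider the detail-free markdown $T_j=\lambda g_j/p_1$. By (4), a type-$i$ customer's expected payment falls short of $p_i$ by at most
$$\sum_{s\ge i}g_se^{-\lambda(p_i-p_{s+1})}\le\int_0^{p_i}e^{-\lambda(p_i-v)}dv\le1/\lambda.\tag{5}$$
Since $\bar R_\lambda\le\mathrm{OPT}_{\rm NA}$, these two facts give the following.

**Corollary 1 (Adaptivity Gap).** $\mathrm{OPT}-\mathrm{OPT}_{\rm NA}\lesssim\min\{L\sqrt{(1+\lambda)n},\ n/\lambda\}$.

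### 3.3. Regularity of the Selling Time

A small change in $N$ can change which prices the index rule uses. The selling time is nevertheless stable, with no assumption on the gaps between prices.

**Lemma 2 (Stability).**

*(a) If $|\hat N_j-N_j|\le d(p_j)$ for all $j$, where $d$ is non-increasing and nonnegative, then $c\,|\Lambda_{\hat N}(c)-\Lambda_N(c)|\le2\int_0^1d(p)\,dp$.*

*(b) If $N,\hat N\in[0,n]^k$ and $c\ge1$, then*
$$\int_0^1(y_{\hat N}-y_N)^2dw\le c\,\|\hat N-N\|_\infty\big(\Lambda_N(c)+\Lambda_{\hat N}(c)+L+3\big).$$

**Lemma 3 (Dependence on the Shadow Price).** *Let $N\in[0,n]^k$ and $\rho_N=\max_jp_jN_j$. The function $H=H_N$ is convex with continuous derivative $-\Lambda=-\Lambda_N$. Both functions vanish exactly on $[\rho_N,\infty)$. For $1\le c\le c'$:*

*(a) $\rho_N\le ce^{u}$ and $H(c)\le c(e^u-1-u)$, where $u=\Lambda(c)$;*

*(b) $\Lambda(c')\le(c/c')^{1/(L+2)}\Lambda(c)$;*

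*(c) $\Lambda(c)+L+2\le\sqrt{c'/c}\,(\Lambda(c')+L+2)$;*

*(d) $H(0+)-H(c)\le c\,(2\Lambda(c)+L+3)$.*

## 4. Adaptive Detail-Free Policy

We state the main result with the price scale restored.

**Theorem 1 (Regret Upper Bound).** *There is an absolute constant $C$ such that, for every $\lambda>0$, $n\ge2$ and set of $k$ prices, some detail-free policy satisfies*
$$\mathrm{OPT}-\mathbb ER_\lambda\le Cp_1\min\big\{e^{\lambda/2}\sqrt{kn}\,\ln^3n,\ \ n^{2/3}\ln^9n\big\}$$
*for all valuations.*

Until Section 4.4 we assume $k\le2n^{1/3}$ and $\lambda\le n^{1/3}$. Subroutines may start from a depleted pool, in which case $n$ is an upper bound on its size.

### 4.1. Key Component: The Optimistic Index Rule

By (1), a past average of $Y_j+S$ lies between $N_j$ and the current value of $Y_j+S$. Old observations thus remain useful, although we do not know who has left.

> **Algorithm 1: Index$(c,x,U^0)$.** Reset the clock and all counters, and set $U=U^0$. Until time $x$:
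>
> 1. If $p_j(U_j-S)\le c$ for all $j$, stop. Otherwise post a price maximizing $p_j-c/(U_j-S)$ over $j$ with $U_j>S$. Repeat this step after every sale and every update.
> 2. At each time $t\in\frac1n\mathbb Z$, consider every $j$ and every earlier grid time $s$. Let $I\subseteq(s,t]$ be the set of times at which $p_j$ was posted, and let $D$ be the sales during $I$. If $|I|>0$, update
> $$U_j\leftarrow\min\Big\{U_j,\ \frac1{|I|}\Big(D+\mathrm{rad}(D)+\int_IS_v\,dv\Big)\Big\}.$$

**Proposition 3 (Guarantee of the Index Rule).** *Start from a pool with counts $N$. Let $N\le U^0\le n$, $c\ge2$ and $x\le n^{1/3}$. Let $\theta\le x$ be the termination time, and put*
$$N'=(N-S_\theta)^+,\qquad u=\Lambda_{N'}(c),\qquad\delta=CL\sqrt{(k+x)n}.$$
*With probability at least $1-n^{-10}$:*

*(a) $R_\theta\ge c\theta+H_N(c)-H_{N'}(c)-\delta$;*

*(b) $|\theta+u-\Lambda_N(c)|\lesssim\sqrt{(\Lambda_N(c)+L)\delta/c}+\delta/c$;*

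*(c) if $\theta<x$, then $u=H_{N'}(c)=0$.*

*Proof.* We assume the conclusions of Proposition 2 and of Lemma 1 for the at most $n^4$ processes used below. For a window $I$ and any time $t$ after its update, (1) gives
$$N_j\le U_j\le Y_j(t)+S_t+2\,\mathrm{rad}(D)/|I|.\tag{6}$$
An early stop therefore implies $\rho_{N'}\le c$, which proves (c).

**Overestimation.** For each $j$, split time into $O(L)$ *stages*, in each of which $Y_j+1$ stays in a dyadic range $[y,2y)$. Suppose $p_j$ has been posted for time $v\ge4/n$ in the current stage. Then some completed window inside the stage has $|I|\ge v/2$ and $D\lesssim y|I|+L$. By (6),
$$U_j-S-Y_j\lesssim\sqrt{Ly/v}+L/v.$$
For $v<4/n$ we use the bound $n$. A stage in which $p_j$ is posted for total time $v_0$ thus contributes $O(\sqrt{Lyv_0}+L^2)$ to the integral below. There are $O(kL)$ stages, and $\sum yv_0\le\int_0^\theta(Y_{J_t}+1)dt\lesssim n$. By Cauchy–Schwarz,
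$$\int_0^\theta(U_{J_t}-S_t-Y_{J_t})^+dt\lesssim L\sqrt{kn}+kL^3\lesssim L\sqrt{kn}.\tag{7}$$

**Part (a).** Let $z_t=c/(U_{J_t}-S_{t-})$. The posted index is positive, so $z_t\in(0,1)$. Since $U\ge N$, we have $X_t-z_t\ge h_N(S_{t-})$. As $h_N$ is non-increasing,
$$R_\theta\ge\int_0^{S_\theta}h_N(s)\,ds+\int_0^\theta z_tY_{J_t}\,dt-\mathrm{rad}(n).$$
Now $z_tY_{J_t}\ge c-(U_{J_t}-S_t-Y_{J_t})^+$ almost everywhere. Apply (2) and (7).

**Part (b).** Let $F(c')=c'\theta+H_N(c')-H_{N'}(c')$. Propositions 1 and 2, with (2) and $h_N\le1$, give $R_\theta\le F(c')+\delta$ for all $c'$. So (a) implies $F(c)\le F(c')+2\delta$.

Put $K=\Lambda_N(c)+L$. We have $u\le\Lambda_N(c)$, because $y_{N'}=y_N\mathbf 1(m_N>S_\theta)$. By Lemma 3(c), $F'$ varies by $O(K\eta)$ on $[(1-\eta)c,(1+\eta)c]$ for $\eta\le1/2$. Comparing $F(c)$ with both endpoints gives
$$|\theta+u-\Lambda_N(c)|=|F'(c)|\lesssim K\eta+\delta/(c\eta).$$
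Take $\eta=\frac12\min\{1,\sqrt{\delta/(cK)}\}$. ∎

### 4.2. Achieving Square-Root Regret

Let $G_1=e^{\lambda/2}\sqrt{kn}$, $\tau=G_1/(kn)$, $x=\lambda-k\tau$ and $c_0=L^2G_1$. If $x\le0$, then $\Phi(N,\lambda)\le n\lambda\le G_1$ and any policy suffices. Otherwise we proceed as follows.

> **Algorithm 2.**
> 1. Post each $p_j$ for time $\tau$ and observe its sales $D_j$. Set $U_j^0=\min\{n,(D_j+\mathrm{rad}(D_j))/\tau\}$.
> 2. Take the smallest $c\ge c_0$ with $\Lambda_{U^0}(c)\le x$, and run Index$(c,x,U^0)$.
> 3. If it stops early, hold the last posted price until the end.

**Proposition 4 (Square-Root Regret).** *If $\lambda\le L$, Algorithm 2 has expected revenue at least $\Phi(N,\lambda)-O(L^3G_1)$.*

*Proof.* We work on the events of Lemma 1 and Proposition 3, whose failure costs $O(1)$. Step 1 sells $O(G_1)$ units and lasts $G_1/n$. By (3), it lowers $\Phi$ by $O(G_1)$. From now on, let $N$ be the counts after Step 1, and put $\varepsilon=\sqrt{c_0/c}\le1$.

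The compensator of $D_j$ lies between $\tau N_j$ and $\tau(N_j+CG_1)$, so $U^0\ge N$. Lemma 3(a) gives $p_jN_j\le\rho_{U^0}\le e^\lambda c$. Using $e^\lambda/\tau=G_1$, we get
$$0\le U_j^0-N_j\lesssim\sqrt{LN_j/\tau}+LG_1\le\sqrt{LG_1c/p_j}+LG_1\lesssim c\varepsilon/\sqrt{p_j}.\tag{8}$$
Lemma 2(a) yields $|\Lambda_N(c)-\Lambda_{U^0}(c)|\lesssim\varepsilon$, and hence $\Lambda_N(c)\lesssim L$. Since $\delta\lesssim LG_1$, Proposition 3(b) gives
$$|\theta+u-\Lambda_{U^0}(c)|\lesssim\varepsilon.\tag{9}$$
We compare the revenue with $cx+H_N(c)\ge\Phi(N,x)$, using Proposition 3(a).

*Case 1: $\theta=x$.* By (9), $u\lesssim\varepsilon$. Lemma 3(a) gives $H_{N'}(c)\lesssim c\varepsilon^2=c_0$, so the shortfall is $O(c_0)$.

*Case 2: $\theta<x$ and $c=c_0$.* Here $H_{N'}(c)=0$, so the shortfall is at most $\lambda c_0+\delta$.

*Case 3: $\theta<x$ and $c>c_0$.* Here $\Lambda_{U^0}(c)=x$ and $u=H_{N'}(c)=0$, so $v:=x-\theta\lesssim\varepsilon$. Since $\rho_{U^0}>c$, the index rule posted at least one price. The last one, $p_j$, satisfied $p_j(U_j^0-S_{\theta-})>c$. By (1) and (8), $p_jY_j(\theta)\ge c-Cc\varepsilon$. Given the history up to $\theta$, Step 3 earns in expectation
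$$p_jY_j(\theta)(1-e^{-v})\ge cv-cv^2/2-Cc\varepsilon v\ge cv-O(c_0).$$
The shortfall is again $O(c_0)$. ∎

### 4.3. Removing the Dependence on $k$ and $\lambda$

Exploring every price is now too costly. Instead we estimate the integral $\int y_N$ directly, by evaluating many random points coarsely and a few accurately. Let $G_2=L^5n^{2/3}$.

**Proposition 5 (Estimating the Shadow Price).** *Let $1\le x\le n^{1/3}$ and $c_0=L^3G_2/x$. There is a detail-free procedure Probe$(x)$ that lasts $n^{-1/3}$ and returns $c\ge c_0$ with the following property. Let $N$ be the counts at its end, and put $\varepsilon=\sqrt{G_2/(cx)}\le L^{-3/2}$. With probability at least $1-n^{-4}$,*
$$\Lambda_N(c)\le x(1+C\varepsilon),\qquad\text{and}\qquad\Lambda_N(c)\ge x(1-C\varepsilon)\ \text{ unless }c<2c_0.$$

> **Algorithm 3.** While more than 2 time units remain, perform an *epoch*:
> 1. Let $x$ be the remaining time minus $n^{-1/3}$, and obtain $c$ from Probe$(x)$.
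> 2. Run Index$(c,x/2,(n,\dots,n))$. If it stops early, post $p_k$ until the end.
>
> Once at most 2 time units remain, run Algorithm 2 on them.

**Proposition 6 (Uniform Regret).** *Algorithm 3 has expected revenue at least $\Phi(N,\lambda)-O(L^9n^{2/3})$.*

*Proof.* Consider one epoch, with $N$ denoting the counts after its probe. By (3), the probe lowers $\Phi$ by at most $2n^{2/3}$ in expectation. Assume the conclusions of Propositions 3 and 5. Since $\delta\lesssim Ln^{2/3}$, we have $|\theta+u-\Lambda_N(c)|\lesssim x\varepsilon$. We claim that
$$R_\theta+\mathbf 1(\theta=x/2)\,\Phi(N',x/2)\ge\Phi(N,x)-O(L^3G_2).\tag{10}$$
Let $F(c')=c'x/2+H_{N'}(c')$. This function is convex, its infimum is $\Phi(N',x/2)$, and $F'(c)=x/2-u$.

First suppose $c<2c_0$ and $u\le x/2$. Then $F$ is non-decreasing beyond $c$, so $\inf F\ge H_{N'}(c)$. By Proposition 3(a) and (c), the left side of (10) is at least
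$$H_N(c)-\delta\ge\Phi(N,x)-2c_0x-\delta.$$

Otherwise, either $u>x/2$, or $c\ge2c_0$ and $\theta+u=x(1+O(\varepsilon))$. In both cases $u>0$, so $\theta=x/2$ and $|u-x/2|\lesssim x\varepsilon$. By Lemma 3(b), $F$ has a minimizer between $c$ and $c(2u/x)^{L+2}=c(1+O(L\varepsilon))$. Convexity gives
$$F(c)-\inf F\lesssim x\varepsilon\cdot cL\varepsilon=LG_2,$$
and Proposition 3(a) yields (10).

By (1), the true remaining counts dominate $N'$. We can therefore telescope (10) over the $O(L)$ epochs. Proposition 4 bounds the loss in the final period by $O(L^3n^{2/3})$. ∎

### 4.4. Concluding the Proof

If $k>2n^{1/3}$, split $(0,1]$ into $\lceil n^{1/3}\rceil$ equal cells and keep the lowest price in each nonempty cell. This lowers $h_N$ by at most $n^{-1/3}$. By (2), it lowers $\Phi$ by at most $n^{2/3}\le\sqrt{kn}$. Moreover, Proposition 1 and Corollary 1 give, for the original price set,
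$$\mathrm{OPT}\le\Phi(N,\lambda)+O\big(L\sqrt{(1+\lambda)n}\big).$$
The first bound of Theorem 1 follows from Proposition 4 if $\lambda\le L$, and is trivial otherwise. The second follows from Proposition 6 if $\lambda\le n^{1/3}$, and from (5) otherwise. The seller uses whichever policy has the smaller bound. ∎

**Remark 1.** The second bound also holds for a price interval. The seller uses a grid of mesh $n^{-1/3}$ that contains both endpoints. The benchmark loses nothing by rounding its price up to the next valuation or grid point, so the same comparison applies.

## 5. Regret Lower Bounds

Both bounds hold against the weaker benchmark $\mathrm{OPT}_{\rm NA}$, and therefore also against $\mathrm{OPT}$.

**Theorem 2 (Fixed Interaction Rate).** *For each $\lambda>0$ there is $\kappa_\lambda>0$ such that the following holds for all large $n$ and all $k\ge2$. There are $k$ prices with $p_1=1$ for which every detail-free policy has, for some valuations,*
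$$\mathrm{OPT}_{\rm NA}-\mathbb ER_\lambda\ge\kappa_\lambda\min\{\sqrt{kn},\,n^{2/3}\}.$$

**Theorem 3 (Growing Interaction Rate).** *There are absolute constants $\kappa,\lambda_0>0$ such that the following holds for $k\ge4$ and $\lambda_0\le\lambda\le\frac13\ln n$. There are $k$ prices with $p_1=1$ for which every detail-free policy has, for some valuations,*
$$\mathrm{OPT}_{\rm NA}-\mathbb ER_\lambda\ge\kappa\,e^{\lambda/2}\sqrt n.$$

In Theorem 3, the right time for the first markdown depends on a group of about $e^{-\lambda}n$ low-valuation customers. Early in the season, their purchases are masked by those of $\Theta(n)$ high-valuation customers. By the time the latter have left, the decision has already been made.

## 6. Conclusion and Future Directions

We determined the minimax regret of the UDPM, up to logarithmic factors, in the three regimes of Table 1. Several questions remain.

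- **Joint Dependence.** We have not shown that $e^{\lambda/2}\sqrt{kn}$ is tight when $k$ and $\lambda$ grow together. We have also not optimized the logarithms or the regime $\lambda\to0$.
- **Few Price Changes.** Our policy may change the price after every sale, whereas learn-then-earn changes it $O(k)$ times. How many changes are necessary?
- **Repeat Purchases.** Does an index rule remain near-optimal when valuations diminish gradually?

## Appendix A. Omitted Proofs from Sections 2 and 3

### A.1. Proof of Lemma 1

For real $\eta$ and $z\in[0,1]$, we have $e^{\eta z}-1\le z(e^\eta-1)$. Hence $\exp(\eta A_t-(e^\eta-1)\tilde A_t)$ is a supermartingale. By the maximal inequality, its exponent stays below $22L$ with probability at least $1-n^{-22}$. Take a union bound over $\eta=\pm2^{-i}$ for $0\le i\le\log_2n$. This gives $|A_t-\tilde A_t|\le2^{-i}A_t+44L\,2^i$ for all $i$ and $t$. Since $A_t\le n$, optimizing over $i$ proves the claim. ∎

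### A.2. Proof of Proposition 2

Let $n_i(t)$ count the remaining type-$i$ customers, and define the martingales
$$\mu_i(t)=n_i-n_i(t)-\int_0^t\mathbf 1(i\le J_v)\,n_i(v)\,dv,\qquad M_j=\mu_1+\dots+\mu_j.$$
Fix $\theta$ and the realized path. Let $r_i(t)$ be the expected payment in $(t,\theta]$ of a type-$i$ customer who is still present at time $t$ of the replay. Then $r_i(\theta)=0$ and $-\dot r_i=\mathbf 1(i\le J_t)(X_t-r_i)$. Given the same interaction times, a customer with a higher valuation pays at least as much. So $1\ge r_1\ge\dots\ge r_k\ge0$.

The product rule for $r_i(t)n_i(t)$ gives the pathwise identity
$$\bar R_\theta=\int_0^\theta X_tY_{J_t}\,dt+\sum_i\int_0^\theta r_i\,d\mu_i.\tag{11}$$
By Lemma 1, the first term is within $\mathrm{rad}(n)$ of $R_\theta$. Split $[0,\theta]$ at the integers. On a piece $[s,s']$, integration by parts turns the second term into
$$\sum_ir_i(s')\big(\mu_i(s')-\mu_i(s)\big)+\int_s^{s'}\sum_{i\le J_t}(X_t-r_i(t))\big(\mu_i(t)-\mu_i(s)\big)dt.$$
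By Abel summation in $i$, its absolute value is at most
$$3\max_j\sup_{t\in[s,s']}|M_j(t)-M_j(s)|\le3\,\mathrm{rad}(S_{s'}-S_s).$$
Here we applied Lemma 1 to each integer $s$ and each of the at most $n$ distinct nonzero processes $M_j$. By Cauchy–Schwarz, the pieces sum to $O(L\sqrt{(1+\lambda)n})$. For sales, replace every payment by 1. ∎

We also record a bound in expectation, valid for all $\lambda$. By (11),
$$\mathbb E[\bar R_\lambda-R_\lambda]=\mathbb E\int_0^\lambda\sum_{i\le J_t}(X_t-r_i(t))\,\mu_i(t)\,dt.$$
We have $\mathbb E\mu_i(t)=0$ and $\mathbb E\mu_i(t)^2\le n_i$. Type 1 accepts every price, so $X_t-r_1(t)$ is within $1-p_k$ of the deterministic quantity $e^{-(\lambda-t)}$. Therefore
$$|\mathbb ER_\lambda-\mathbb E\bar R_\lambda|\le\lambda\Big((1-p_k)\sqrt n+\sum_{i\ge2}\sqrt{n_i}\Big).\tag{12}$$

### A.3. Proof of Lemma 2

We drop subscripts and use hats for $\hat N$. For $p>p'$, the difference $c/(p'-w)-c/(p-w)$ strictly increases in $w<p'$. Hence $p(w)$ is a non-decreasing, right-continuous step function on the interval $\{m>0\}$. So $y$ has finitely many jumps, all downward, and between them $y'=y^2/c=-m'$. The function $m$ is continuous.

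Let $\Delta=\hat m-m$, and let $[0,W)$ be the set where $y+\hat y>0$. We may assume $W>0$. Since $\Delta(W)=0$, every right-continuous $\psi$ of bounded variation satisfies
$$\int_0^W(\hat y^2-y^2)\,\psi\,dw=c\,\Delta(0)\psi(0)+c\int_{(0,W)}\Delta\,d\psi.\tag{13}$$

**(a)** Take $\psi=1/(y+\hat y)$ and $q(w)=w+c\psi(w)$. The function $q$ is non-decreasing: its jumps are upward, and between them $q'=1-(y^2+\hat y^2)/(y+\hat y)^2\ge0$. Also $q(w)\ge w$, and $q(w)$ is at most each of $p(w),\hat p(w)$ that is defined.

If $\Delta(w)>0$, then $\Delta(w)\le d(\hat p(w))$, and symmetrically if $\Delta(w)<0$. Thus $|\Delta(w)|\le d(q(w))\le d(w)$. By (13),
$$c|\hat\Lambda-\Lambda|\le d(q(0))\,q(0)+\int_{(0,W)}d(q(w))\,dq(w)+\int_0^Wd(w)\,dw\le2\int_0^1d(p)\,dp.$$

**(b)** Take $\psi=(\hat y-y)/(\hat y+y)$. While both functions are positive, $\psi=\tanh(\frac12\ln(\hat y/y))$. Afterwards it jumps once, by at most 2, and stays constant.

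On $\{y>0\}$ we have $c\le y\le n$, and the total increase of $\ln y$ is $\int y/c=\Lambda$. So the total variation of $\ln y$ is at most $2\Lambda+L$, and likewise for $\hat y$. The total variation of $\psi$ is then at most $\Lambda+\hat\Lambda+L+2$. Apply (13). ∎

### A.4. Proof of Lemma 3

For each $w$, $m(w)$ is convex in $c$ with subgradient $-y(w)/c$. So $H$ is convex with subgradient $-\Lambda$. Since $\Lambda_N(c')=\Lambda_{(c/c')N}(c)$, Lemma 2(a) shows that $\Lambda$ is continuous. Hence $H'=-\Lambda$. Clearly $m\equiv0$ exactly when $c\ge\rho_N$.

Let $c<\rho_N$. Let $q_1<\dots<q_r$ be the values taken by $p(w)$, and let $Q_1,\dots,Q_r$ be the corresponding entries of $N$. The function $z(w)=p(w)-w$ lies in $[c/n,1]$, starts at $q_1$ and ends at $c/Q_r$.

At its $i$th jump, from $z$ to $z'$, we have $z'-z=q_{i+1}-q_i$ and $Q_i-Q_{i+1}=c(1/z-1/z')$. Put $\ell_i=\ln(z'/z)$. Then
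$$\Lambda(c)=\int\frac{dw}{z(w)}=\ln\frac{q_1Q_r}c+\sum_{i<r}\ell_i,\qquad4\sinh^2\frac{\ell_i}2=\frac{(q_{i+1}-q_i)(Q_i-Q_{i+1})}c.$$
The set of $c$ that produces a given list $(q_i)$ is semialgebraic, so it is a finite union of intervals. Away from finitely many points we may therefore differentiate, obtaining
$$-c\Lambda'(c)=1+\sum_{i<r}\tanh(\ell_i/2).$$
Both $|\ln(q_1Q_r/c)|$ and each $\ell_i$ are at most $\ln(n/c)$. Since $\ell/(2+\ell)\le\tanh(\ell/2)\le\ell/2$, it follows that
$$\max\Big\{1,\frac{\Lambda(c)}{2+\ln(n/c)}\Big\}\le-c\Lambda'(c)\le1+\frac{\Lambda(c)+\ln(n/c)}2.$$

The first lower bound gives $\Lambda(c')\le(u-\ln(c'/c))^+$, and (a) follows from $H(c)=\int_c^\infty\Lambda$. Integrating the second lower bound gives (b), and integrating the upper bound gives (c).

Part (d) is trivial for $c>n$. For $c\le n$, integration by parts and the upper bound give
$$\int_0^c\Lambda\le c\Lambda(c)+c+\frac12\int_0^c\Lambda+\frac c2(L+1).$$
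The integral equals $H(0+)-H(c)<\infty$, and rearranging proves (d). ∎

## Appendix B. Proof of Proposition 5

We use the change of measure for counting processes (Brémaud 1981, Chapter VI). Let $\alpha$ and $\beta$ be bounded predictable intensities, with $\beta$ bounded away from zero. The likelihood ratio of intensity $\alpha$ to intensity $\beta$ is
$$Z=\prod_{\text{jump times }t}\frac{\alpha_t}{\beta_t}\cdot\exp\int(\beta_t-\alpha_t)\,dt.\tag{14}$$

In this appendix, $N$ denotes the counts at the **start** of the probe. We first design the procedure for an *ideal stream*, in which posting $p_j$ produces Poisson events at rate $n+N_j$. We then transfer it to the pool.

### B.1. Monotone Tables

For $d=n,n/2,n/4,\dots$ down to 1, we define a non-decreasing table $N^d\in([0,n]\cap d\mathbb Z)^k$. Put $N^n=0$. For $d<n$, obtain a raw value for $j$ by posting $p_j$ for time $CnL/d^2$ and subtracting $n$ from the empirical rate. Round it to the nearest point of $[0,n]\cap d\mathbb Z$. By Poisson tail bounds, all raw values are within $2d$ of the truth with probability at least $1-n^{-20}$. We condition on such raw values.

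Arrange the indices in a balanced binary search tree. Going down the tree, clip each raw value between the final values of its nearest left and right ancestors, using $0$ and $n$ where these are absent. The result is non-decreasing. Since $N$ is non-decreasing, induction gives $\|N^d-N\|_\infty\le2d$.

Each entry depends on $O(L)$ raw values. We draw a raw value only when it is first needed, which does not change the joint law.

### B.2. The Multilevel Estimator

Fix $c\ge c_0$ with $\Lambda_N(c)\le3xL$. Put $B=cxL$ and $\sigma=cx\varepsilon=\sqrt{cxG_2}$, so that $G_2\le\sigma\le B$. By Lemma 2,
$$|c\Lambda_{N^d}(c)-c\Lambda_N(c)|\le4d,\qquad\int_0^1(y_{N^d}-y_{N^{2d}})^2dw\lesssim d(B+d).\tag{15}$$

To evaluate $y_{N^d}(w)$, start at the lowest price above $w$ and move up through the runs of equal table values. Find the highest price of each run by binary search. Stop when the run's value is at most the best value of $(N^d_j-c/(p_j-w))^+$ seen so far.

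This visits at most $2+(\max_{p_j>w}N_j^d-m_{N^d}(w))/d$ runs. For uniform $w$, the mean of this bound is $2+(H_{N^d}(0+)-H_{N^d}(c))/d$, which is $O(1+B/d)$ by Lemma 3(d) and (15). Each run needs $O(L^2)$ raw values. So one evaluation takes expected time $O((1+B/d)\,nL^3/d^2)$.

For each level $d\in[\sigma,n/2]$, average $y_{N^d}(w)-y_{N^{2d}}(w)$ over $\lceil Ld(B+d)/\sigma^2\rceil$ independent uniform points $w\in[0,1]$. Add these averages, with an empty sum equal to zero. The means telescope, so by (15) the sum estimates $c\Lambda_N(c)$ with bias $O(\sigma)$ and variance $O(\sigma^2)$. Each of the $O(L)$ levels takes expected time
$$\lesssim\frac{nL^4(1+B/d)^2}{\sigma^2}\lesssim\frac{nL^4B^2}{\sigma^4}=\frac{nL^6}{G_2^2}=\frac{n^{-1/3}}{L^4}.$$

Abort with output zero after time $Cn^{-1/3}/L^3$. By the inequalities of Markov and Chebyshev, the error is $O(\sigma)$ with probability at least $3/4$. Take the median of $O(L)$ repetitions and divide by $c$. This estimates $\Lambda_N(c)$ within $O(x\varepsilon)$, with failure probability at most $n^{-20}$, in time $O(n^{-1/3}/L^2)$.

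### B.3. Searching for the Shadow Price

Say that $c$ *passes* if its estimate is at most $x$. Start from $c=n$, which we declare to pass since $\Lambda_N(n)=0$. Halve $c$ as long as $c\ge2c_0$ and $c/2$ passes. If this ends with $c<2c_0$, return $c$. Otherwise bisect between the failing and passing values until they differ by at most 1, and return the passing one.

A passing value has $\Lambda_N\le2x$, and every tested value is at least half of a passing one. By Lemma 3(c) and induction, the hypothesis $\Lambda_N(c)\le3xL$ holds in every test. The same lemma shows that the final two values of $\Lambda_N$ differ by $O(xL/c)=O(x\varepsilon)$.

Thus both claimed inequalities hold in the ideal stream, for the starting counts, with probability at least $1-n^{-18}$. The $O(L)$ tests take time at most $\tau:=n^{-1/3}$. We post $p_1$ for any time left over.

### B.4. From Stream to Pool

In the pool, the seller adds a simulated Poisson process of rate $n$ to the real sales and gives the merged events to the procedure. Under the true law $P$, their intensity is $\alpha_t=n+Y_{J_t}(t-)$. Let $\beta_t=n+N_{J_t}$, and define $dQ=Z^{-1}dP$ by (14). Under $Q$, the procedure faces the ideal stream.

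The variable $Z\exp(-\int_0^\tau(\alpha-\beta)^2/\beta\,dt)$ has $P$-mean 1, since it is the likelihood ratio of $\alpha^2/\beta$ to $\alpha$. On the event $\mathcal G=\{S_\tau\le2n\tau\}$, the integral is at most $\tau(2n\tau)^2/n=4$. For the failure event $\mathcal B$, Cauchy–Schwarz gives
$$P(\mathcal B\cap\mathcal G)\le\sqrt{Q(\mathcal B)\,\mathbb E_P[Z\mathbf 1_{\mathcal G}]}\le e^2n^{-9}.$$
Also $P(\mathcal G^c)\le e^{-n\tau/3}$. Finally, on $\mathcal G$ the counts change by at most $2n^{2/3}$ during the probe. By Lemma 2(a), this changes $\Lambda_N(c)$ by at most $4n^{2/3}/c\le x\varepsilon$. ∎

## Appendix C. Omitted Proofs from Section 5

Adding prices below all valuations cannot help a policy, since the lowest original price produces the same sales and more revenue. So a lower bound for $k$ prices extends to every larger $k$.

### C.1. An Indistinguishability Lemma

**Lemma 4 (Hiding a Small Group).** *Suppose instances 0 and 1 differ only in $a\ge1$ customers, who have type $j+1$ in instance 0 and type $j$ in instance 1. Suppose both contain $b\ge1$ other customers of type 1. For any detail-free policy, the laws $P_0,P_1$ of the price path up to time $\theta$ satisfy*
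$$\mathrm{TV}(P_0,P_1)\le C_\theta\sqrt{\big(a+a^2\,\mathbb E_0T_j(\theta)\big)/b},$$
*where $C_\theta$ depends only on $\theta$.*

*Proof.* Constants here depend on $\theta$. Treat the interaction times of all other customers as the policy's internal randomness. Let $S_t$ count only the sales to the $a+b$ named customers. Let $A_t$ and $B_t$ count the members of the two groups who remain. In instance $i$, the intensity of $S$ is
$$\alpha_t=a+b-S_{t-}-A_{t-}\mathbf 1(J_t\le j-i)\ \ge B_{t-}.$$
Put $E_l(t)=\sum_{s\ge l}T_s(t)$. Let $Q$ be the law under which the same policy observes a process with intensity
$$\beta_t=\max\big\{be^{-\theta}/2,\ \ a+b-S_{t-}-ae^{-E_j(t)}\mathbf 1(J_t\le j-1)\big\}.$$
In instance $i$, for almost every $t$,
$$|\alpha_t-\beta_t|\le\big|A_t-ae^{-E_{j+1-i}(t)}\big|+(be^{-\theta}/2-B_t)^++(1-i)\,a\big(\mathbf 1(J_t=j)+T_j(t)\big).$$

The martingale $A_te^{E_{j+1-i}(t)}$ starts at $a$ and has at most $a$ bounded jumps. So the first term has second moment $O(a)$. The variable $B_t$ dominates a $\mathrm{Bin}(b,e^{-\theta})$ variable. So the second term has second moment $O(1)$, by Chernoff's bound.

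Now apply (14) to the observed process, whose intensity is the conditional expectation of $\alpha_t$. Use $z\ln(z/\beta)-z+\beta\le(z-\beta)^2/\beta$ and Jensen's inequality. This gives
$$\mathrm{KL}(P_i\|Q)\le\mathbb E_i\int_0^\theta\frac{(\alpha_t-\beta_t)^2}{\beta_t}dt\lesssim\frac{a+(1-i)\,a^2\,\mathbb E_0T_j(\theta)}b.$$
Pinsker's inequality and the triangle inequality finish the proof. ∎

### C.2. Proof of Theorem 2

Constants here depend on $\lambda$. Let $k\le n^{1/3}$ and $a=\lfloor\epsilon\sqrt{kn}\rfloor$ for a small constant $\epsilon\le1/2$. Then $ka\le n/2$.

**The base instance.** Set $n_2=\dots=n_k=a$ and $n_1=n-(k-1)a$. Put $\ell=\lambda/k$ and $A_j=\sum_{i\le j}n_ie^{(i-1)\ell}\asymp n$. Define the prices by
$$g_s=\zeta e^{s\ell}(1/A_s-1/A_{s+1}),\qquad1/A_{k+1}:=0,$$
where $\zeta\asymp n$ is chosen so that $p_1=1$. Then $p_k\asymp1$, and $g_s\asymp a/n$ for $s<k$.

Let $f_0$ be the function (4) for this instance. At $T^0=(\ell,\dots,\ell)$, every partial derivative equals $A_j\sum_{s\ge j}g_se^{-s\ell}=\zeta$. For $T\ge0$ with $\sum T_j=\lambda$, put $\Delta_s=\sum_{j\le s}(T_j-\ell)$, so that $\Delta_0=\Delta_k=0$. Taylor's theorem gives
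$$f_0(T^0)-f_0(T)\asymp\sum_{i\le s}n_ig_s(\Delta_s-\Delta_{i-1})^2\asymp a\sum_s\Delta_s^2.\tag{16}$$
In the last step, the terms with $i=1$ give the lower bound, and $(u-v)^2\le2u^2+2v^2$ gives the upper bound.

An upward step of the sequence $\Delta_j^3$ has size at least $(T_j-\ell)^3/4$. A downward step has size at most $3\ell(\Delta_{j-1}^2+\Delta_j^2)$. The steps sum to zero, so
$$\sum_j\big((T_j-\ell)^+\big)^3\le24\,\ell\sum_s\Delta_s^2.\tag{17}$$

**Bumps.** For $\xi\in\{0,1\}^{k-1}$, promote the $a$ original type-$(j+1)$ customers to type $j$ whenever $\xi_j=1$. By (4), the new revenue function is
$$f_\xi(T)=f_0(T)+a\sum_j\xi_j\,(1-e^{-T_j})\sum_{s\ge j}g_se^{-(T_{j+1}+\dots+T_s)}.$$
The coefficient of $a\xi_j$ lies between $e^{-\lambda}p_kT_j$ and $T_j$. Draw the $\xi_j$ independently with mean $1/K$, where $K=\lfloor\kappa\sqrt k\rfloor\ge2$ and $\kappa$ is a small constant.

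**The benchmark.** Form $\lfloor(k-1)/K\rfloor$ disjoint blocks of $K$ consecutive indices. They cover at least $k/2$ indices, and each contains a bump with probability at least $1/2$. Modify $T^0$ by moving all the time of each such block onto one of its bumps. Then $|\Delta_s|\le K\ell$. By (16), for some $\kappa_1>0$ depending only on $\lambda$,
$$\mathbb E\,\mathrm{OPT}_{\rm NA}\ge f_0(T^0)+2\kappa_1a-CaK^2/k\ge f_0(T^0)+\kappa_1a,\tag{18}$$
once $\kappa$ is small enough.

**The policy.** By (16) and (17), for a suitable $\omega=C/\sqrt k$,
$$f_\xi(T)-f_0(T^0)\le a\sum_j\xi_j\Big(T_j-\frac k{C'}\big((T_j-\ell)^+\big)^3\Big)\le a\sum_j\xi_j\min\{T_j,\omega\}.$$
Let $t_j=\mathbb E[T_j\mid\xi_j=0]\le2\,\mathbb ET_j$, so that $\sum_jt_j\le2\lambda$. Condition on the other coordinates of $\xi$, apply Lemma 4, and average. This gives
$$\mathbb E[\min\{T_j,\omega\}\mid\xi_j=1]\le t_j+C\omega\sqrt{(a+a^2t_j)/n}.$$
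Summing with Cauchy–Schwarz,
$$\mathbb E\bar R_\lambda-f_0(T^0)\lesssim\frac aK\Big(1+\sqrt{(ka+a^2)/n}\Big)\lesssim\frac a\kappa\Big(\frac1{\sqrt k}+\epsilon\Big).$$
The left side is thus at most $\kappa_1a/3$ when $\epsilon$ is small and $k$ is at least a constant $k_0$.

By (12), $\mathbb ER_\lambda-\mathbb E\bar R_\lambda\lesssim ka/\sqrt n+k\sqrt a$. This difference is also at most $\kappa_1a/3$ when $k\le\kappa_2n^{1/3}$ for a small constant $\kappa_2$. With (18), the regret is $\Omega(\sqrt{kn})$ for $k_0\le k\le\kappa_2n^{1/3}$. Adding prices covers all larger $k$.

**Small $k$.** It remains to treat $k=2$, since adding prices then covers $k<k_0$. For $\xi_1=0$, (16) gives $\mathrm{OPT}_{\rm NA}-\bar R_\lambda\gtrsim a(T_2-\lambda/2)^2$. For $\xi_1=1$, all customers have type 1, and (4) gives
$$\mathrm{OPT}_{\rm NA}-\bar R_\lambda\ge ng_1(e^{-T_1}-e^{-\lambda})\gtrsim aT_2.$$
For small $\epsilon$, Lemma 4 gives $\mathrm{TV}(P_0,P_1)\le1/2$. So $P_0(T_2\le\lambda/4)\ge1/4$ or $P_1(T_2>\lambda/4)\ge1/4$. One of the two expected losses is therefore $\Omega(a)$, while the correction (12) is $O(\sqrt a)$. ∎

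### C.3. Proof of Theorem 3

**The instances.** Let $\gamma=e^{-\lambda}\ge n^{-1/3}$ and $b=\lfloor n/3\rfloor$. Take four prices with gaps $(g_1,g_2,g_3,g_4)=(4\gamma,1,1,1/n)$. Normalizing to $p_1=1$ changes only constants.

Set $n_1=n_2=b$ and $a=\lfloor\gamma^{1/4}n^{3/4}/4\rfloor\le\gamma b$. In instance $i\in\{0,1\}$, let $n_3=\lceil3\gamma b\rceil+ia=:\nu_i\gamma b$, so that $\nu_i\in[3,5]$. All other customers have type 4.

**The first markdown.** The terms of (4) with $s=4$ total at most 1. Put $x=T_1$ and $v=\lambda-T_1-T_2$. The other terms fall short of $\sum_{i\le s\le3}n_ig_s$ by at least
$$\gamma b\big[4e^{-x}+(1+e^x)(1+e^v)+\nu e^{-v}\big]\ge\gamma b\,\varphi_\nu(x),$$
where
$$\varphi_\nu(x)=4e^{-x}+1+e^x+2\sqrt{\nu(1+e^x)}.$$
Both bounds are attained when $T_4=0$ and $e^{2v}=\nu/(1+e^x)$.

We have $\varphi_\nu''\ge1$ on $[0,\infty)$, and $\varphi_\nu'(0)<0<\varphi_\nu'(\ln2)$. So the minimizer $x_\nu$ lies in $(0,\ln2)$. The corresponding $v$ lies in $[0,1]$ and is feasible. On $[0,\ln2]$ we have $\partial_\nu\varphi'_\nu\gtrsim1$ and $\varphi_\nu''\lesssim1$. Hence
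$$|x_{\nu_1}-x_{\nu_0}|\gtrsim\nu_1-\nu_0\asymp a/(\gamma n).\tag{19}$$

**Early mistakes cannot be undone.** We claim that every price path satisfies
$$\mathrm{OPT}_{\rm NA}-\bar R_\lambda+1\gtrsim n\,T_3(2)+\gamma n\,(T_1(2)-x_\nu)^2.\tag{20}$$
If $T_1+T_2<3$, the term $(i,s)=(1,2)$ alone falls short by $\Omega(n)$. The optimal shortfall is $O(\gamma n)$, so (20) holds when $\lambda_0$ is large.

Now assume $T_1+T_2\ge3$. The left side of (20) is at least
$$\tfrac12\gamma b\,(T_1-x_\nu)^2+\big(f(T)-\bar R_\lambda\big).$$
The term $(1,s)$ of (4) overcounts one event in particular: a type-1 customer first interacts at a price below $p_s$, and her Poisson process has a later point at a price of at least $p_s$. We place the first interaction before time 2 and the later point after time 2. For $s=2$, this gives
$$f(T)-\bar R_\lambda\ge b\,e^{-2}\,T_3(2)\,(1-e^{-1}).$$
For $s=1$ and $T_1\le1$, it gives $f(T)-\bar R_\lambda\gtrsim\gamma b\,(T_1-T_1(2))$. Together with the term $(T_1-x_\nu)^2$, this controls $(T_1(2)-x_\nu)^2$. If instead $T_1>1$, then $(T_1-x_\nu)^2\ge(1-\ln2)^2\gtrsim(T_1(2)-x_\nu)^2$. This proves (20).

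**Concluding the proof.** Apply Lemma 4 with $j=3$ and $\theta=2$. Note that $a/b\le\gamma$ is small.

- If $\mathrm{TV}(P_0,P_1)>1/2$, then $\mathbb E_0T_3(2)\gtrsim n/a^2$. The right side of (20) then has mean $\Omega(n^2/a^2)$ in instance 0.
- Otherwise, in one of the two instances, $T_1(2)$ misses $x_{\nu_i}$ by at least $|x_{\nu_1}-x_{\nu_0}|/2$ with probability at least $1/4$. By (19), the right side of (20) then has mean $\Omega(a^2/(\gamma n))$.

Both quantities are of order $\sqrt{n/\gamma}=e^{\lambda/2}\sqrt n$. The correction (12) is $O(\lambda\sqrt n)$, which is a negligible fraction of this when $\lambda_0$ is large. ∎
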